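# Limit points of posterior labelling probabilities in the classification problem

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Unclassified observations, mixture models, prior odds, label switching, integral test, capacity, doubling measure.

*AMS subject classifications:* 62F15, 62H30, 60F15, 60J45.

## ABSTRACT

Unclassified data from $K$ equally likely populations leave the population labels undetermined. We give necessary and sufficient conditions on the prior for the posterior probabilities of the labellings to converge, assuming that the posterior concentrates on the permutations of the true parameter. Suppose the mixture is smooth and identified to finite order, and the prior mass within distance $r$ of these permutations eventually exceeds $\exp(-r^{-a})$ for every $a>0$. Then a series of capacities determines the almost sure set of limit points. Under a doubling condition at the true parameter, an explicit integral replaces the series. If the Fisher information is nonsingular and doubling holds throughout a neighbourhood, convergence is decided by prior odds over small balls and does not depend on the model. For compact parameter spaces and distinct populations, we also identify the priors that give convergence in every continuous model.

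## RÉSUMÉ

Des données non classifiées issues de $K$ populations équiprobables ne déterminent pas les étiquettes de celles-ci. Nous caractérisons les lois a priori pour lesquelles les probabilités a posteriori des étiquetages convergent. Sous des hypothèses de concentration, de régularité et de masse a priori locale, une série de capacités donne l'ensemble presque sûr des valeurs d'adhérence. Une condition de doublement permet de remplacer cette série par une intégrale explicite.

## 1. INTRODUCTION

Suppose that objects from $K$ equally likely populations are measured, but that their populations are not recorded. A large sample of this kind reveals the $K$ population parameters up to a permutation. A Bayes classifier built from it, as in Lavine and West (1992), depends on how the posterior divides its mass among the permutations, which we call *labellings*.

Cooley and MacEachern (1999) studied this division using the concentration theorem of Berk (1966). Their main theorem, Result 2 of that paper, treats a continuous prior density that is positive at some labelling. It states that the posterior labelling probabilities converge almost surely to the normalized values of the density. They obtained an analogue for atoms under an additional likelihood condition, and they exhibited a discrete prior for which convergence fails. Limits of the same type occur in partially identified models (Gustafson 2015). The martingale argument of Doob (1949) gives convergence at prior-almost every parameter, but does not decide it at a given one. Ghosal, Ghosh and Samanta (1995) characterize convergence of normalized posteriors in terms of the likelihood rather than the prior. We know of no earlier characterization of the priors for which the labelling probabilities converge.

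In this paper we give such characterizations, assuming posterior concentration throughout. Our main theorem, Result 2, determines the whole almost sure set of limit points. It requires a smooth mixture, identified to finite order, and a mild lower bound on local prior mass. The prior need not have a density, and the Fisher information may be singular. For doubling priors the criterion is an explicit integral. Under nonsingular information and uniform doubling, Result 3 reduces the convergence question to a series involving only the prior. Result 1 requires no smoothness. It extends both theorems of Cooley and MacEachern and shows that, for a compact parameter space and distinct populations, no further extension holds in all continuous models.

Several ideas come from elsewhere. The capacity series is a form of Wiener's criterion for the heat equation (Evans and Gariepy 1982), and Kesten (1970) described the limit points of normalized random walks by series. The weight in our integral is that of the test of Dvoretzky and Erdős (1951). Replacing capacity by an integral parallels work of Dahlberg (1976) and Aikawa (1993) on minimal thinness; Ranošová (1996) studies thinness of thickened sets for the heat equation. Result 3(a) is a relative version of the converse Fatou theorems of Gehring (1960) and Sarkar (2020), and uses the blow-up method of Ramey and Ullrich (1988). The series in Result 3(b) has the shape of Prokhorov's (1959) strong law criterion. The construction for Result 1(b) is in the spirit of Freedman (1965).

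Section 2 contains the notation and results. Section 3 constructs priors that illustrate them, and Section 4 concludes. The results are proved in the Appendix.

## 2. NOTATION AND THEORETICAL RESULTS

Let $g(x|\eta)$ be a jointly measurable family of densities on a Euclidean space, indexed by a Euclidean Borel set $\Theta$. For $\theta=(\eta_1,\dots,\eta_K)\in\Theta^K\subset\mathbb R^q$, an unclassified observation has distribution $F_\theta$ with density

$$f(x|\theta)=\frac1K\sum_{i=1}^K g(x|\eta_i).\tag{1}$$

The observations $X_1,X_2,\dots$ are independent with distribution $F_{\theta_0}$, where $\theta_0=(\eta_{01},\dots,\eta_{0K})$. Let $\Theta_0=\{\theta^1,\dots,\theta^J\}$ consist of the distinct permutations of $\theta_0=\theta^1$. Let $U=U_1,\dots,U_J$ be disjoint open balls of a common radius about these points. For a prior $\Pi$, the vector of labelling probabilities is

$$p_n=\big(\Pi(U_j|X_1,\dots,X_n)\big)_{j\le J}.$$

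Our basic assumption is the following.

(C1) Almost surely, the posterior is well defined and its mass in every neighbourhood of $\Theta_0$ tends to 1.

Cooley and MacEachern obtain (C1) from Berk's theorem; we assume it directly. Under (C1) the radius of $U$ does not affect the limit points of $p_n$, and we take it small whenever convenient.

For $E\subset U$, let $\mu_j(E)$ be the average of $\Pi(\beta E)$ over the permutations $\beta$ with $\beta\theta_0=\theta^j$. Put

$$\nu=\sum_j\mu_j,\qquad w=(d\mu_j/d\nu)_{j\le J},\qquad \bar w(E)=\frac1{\nu(E)}\int_E w\,d\nu .$$

Thus $\nu$ is the prior with the labels removed, and $\bar w(E)$ gives the prior probabilities of the labellings over the region $E$. The letters $c$ and $v$ denote probability vectors of length $J$. The likelihood ratio $L_n(\theta)=\prod_{i\le n}f(X_i|\theta)/f(X_i|\theta_0)$ is permutation invariant, so (C1) gives

$$p_n=\frac{\int wL_n\,d\nu}{\int L_n\,d\nu}+o(1)\qquad\text{a.s.}\tag{2}$$

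We say that $w$ has *essential limit* $c$ if, for each $\epsilon>0$, $|w-c|\le\epsilon$ holds $\nu$-almost everywhere in some neighbourhood of $\theta_0$.

RESULT 1. *(a) Assume* (C1). *If $\nu\{\theta_0\}>0$, then $p_n\to w(\theta_0)$ a.s. If $w$ has essential limit $c$, then $p_n\to c$ a.s.*

*(b) Let $\Theta$ be compact and the $\eta_{0i}$ distinct. Suppose $\theta_0$ is in the support of $\nu$, $\nu\{\theta_0\}=0$, and $w$ has no essential limit. Then there is a jointly continuous family $g$ on $[0,1]$, with values in $[\frac12,\frac32]$, whose mixtures* (1) *are identifiable up to permutation and satisfy* (C1), *and for which $p_n$ does not converge in probability.*

A continuous prior density $\pi$ that is positive somewhere on $\Theta_0$ gives the essential limit $\pi(\theta^j)/\sum_i\pi(\theta^i)$. Part (a) therefore contains Results 2 and 3 of Cooley and MacEachern, the latter without their condition (A4). The family in (b) satisfies their conditions (A1)–(A3).

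In a given smooth model, convergence holds for many more priors. Let $\chi(\theta)$ be the $L^2(F_{\theta_0})$ norm of $\Delta_\theta=f(\cdot|\theta)/f(\cdot|\theta_0)-1$.

(C2) The point $\theta_0$ is interior to $\Theta^K$. There are an integer $N\ge1$, a number $\gamma>2$ and a function $M$ with $\mathcal E M(X_1)^\gamma<\infty$ such that, near $\theta_0$:

- $f(x|\cdot)$ is $N+1$ times continuously differentiable;
- its derivatives of orders $0,\dots,N+1$ are bounded in absolute value by $M(x)f(x|\theta_0)$;
- $\chi(\theta)\ge a|\theta-\theta_0|^N$ for some $a>0$.

Write the Taylor polynomial of degree $N$ of $\Delta_\theta$ at $\theta_0$ as $\psi(\theta)^{\mathsf T}S(x)$. Here $S=(S_1,\dots,S_m)$ is an orthonormal basis in $L^2(F_{\theta_0})$ for the span of its coefficients, and $\psi$ is a polynomial map into $\mathbb R^m$. When $N=1$, the Fisher information $\mathcal I$ is nonsingular and we take $\psi(\theta)=\mathcal I^{1/2}(\theta-\theta_0)$.

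Let $B(y,s)$ denote an open ball and put $V(r)=\nu\{|\psi|\le r\}$. We use three conditions on the prior.

(P1) For every $a>0$, $r^a\log\nu(B(\theta_0,r))\to0$ as $r\to0$.

(P2) There is $D$ such that $V(2r)\le DV(r)$ for all $r>0$.

(P3) There is $D$ such that $0<\nu(B(y,2s))\le D\nu(B(y,s))$ whenever $B(y,2s)\subset U$.

Under (C2), (P2) implies (P1), and (P3) implies (P2) when $N=1$. An atom at $\theta_0$ gives (P2). So does a density of $\nu$ bounded above and away from zero, by the volume asymptotics for sublevel sets of analytic functions (Watanabe 2009, Chapter 7).

With $\phi$ the standard normal density on $\mathbb R^m$, define the smoothed prior labelling probabilities

$$u(z,\tau)=\frac{\int w(\theta)\,\phi(e^{\tau/2}\psi(\theta)-z)\,\nu(d\theta)}{\int\phi(e^{\tau/2}\psi(\theta)-z)\,\nu(d\theta)} .$$

This continuous, nonrandom function governs the posterior.

LEMMA 1. *Assume* (C1), (C2) *and* (P1). *The data can be defined jointly with a standard Brownian motion $W$ in $\mathbb R^m$ so that, with $Z_\tau=e^{-\tau/2}W(e^\tau)$,*

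$$p_{\lfloor e^\tau\rfloor}-u(Z_\tau,\tau)\to0\qquad\text{a.s. as }\tau\to\infty .$$

The process $Z$ is a stationary, reversible Ornstein–Uhlenbeck process. We measure open sets $A\subset\mathbb R^m\times(0,\infty)$ in two ways. The first is

$$\lambda(A)=\iint_A(1+|z|)^2\phi(z)\,dz\,d\tau .$$

For the second, take $\xi=(z,\tau)$ and $\xi'=(z',\tau')$. If $\tau'>\tau$, put $\rho=e^{-(\tau'-\tau)/2}$ and

$$\kappa(\xi,\xi')=\frac{\phi\big((z'-\rho z)/\sqrt{1-\rho^2}\big)}{(1-\rho^2)^{m/2}\,\phi(z')} .$$

Otherwise put $\kappa(\xi,\xi')=0$. Let $\operatorname{cap}(A)$ be the supremum of the total masses of measures $\sigma$ with compact support in $A$ that satisfy $\int\kappa(\xi,\xi')\sigma(d\xi)\le1$ for all $\xi'$. Set

$$\mathcal W(A)=\sum_{k\ge0}\operatorname{cap}\big(A\cap\{k<\tau<k+1\}\big).$$

RESULT 2. *Assume* (C1), (C2) *and* (P1).

*(a) Almost surely, the set of limit points of $p_n$ is*

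$$\mathcal C=\big\{v:\ \mathcal W\{|u-v|<\epsilon\}=\infty\text{ for every }\epsilon>0\big\}.$$

*Moreover, $p_n\to c$ a.s. if and only if $\mathcal W\{|u-c|>\epsilon\}<\infty$ for every $\epsilon>0$.*

*(b) If* (P2) *holds, both statements remain true with $\lambda$ in place of $\mathcal W$. In particular, $p_n\to c$ a.s. if and only if*

$$\int_0^\infty\!\!\int_{\mathbb R^m}(1+|z|)^2\,1\{|u(z,\tau)-c|>\epsilon\}\,\phi(z)\,dz\,d\tau<\infty\qquad\text{for every }\epsilon>0.\tag{3}$$

Under (P3) and nonsingular information, the model can be removed from the test. For a given $c$, define

$$d_k(\epsilon)=\inf\Big\{\frac{|y-\theta_0|}{s}:\ 2^{-k-1}<s\le2^{-k},\ B(y,s)\subset U,\ |\bar w(B(y,s))-c|>\epsilon\Big\},$$

with $\inf\emptyset=\infty$. This is the distance from $\theta_0$, measured in radii, to the nearest ball of radius about $2^{-k}$ over which the prior labelling probabilities differ from $c$ by more than $\epsilon$.

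RESULT 3. *Assume* (C1), (C2) *with $N=1$, and* (P3).

*(a) $p_n\to c$ in probability if and only if $d_k(\epsilon)\to\infty$ for every $\epsilon>0$.*

*(b) $p_n\to c$ a.s. if and only if $\sum_k\exp\{-\epsilon\,d_k(\epsilon)^2\}<\infty$ for every $\epsilon>0$.*

Shrinking $U$ changes only values of $d_k$ that exceed a constant times $2^k$. Both criteria therefore depend on $\Pi$ and $\theta_0$ alone.

## 3. EXAMPLES OF PRIOR CONSTRUCTION

Normal populations with unknown means and covariance matrices satisfy (C2) at every $\theta_0$, even when some populations coincide. Given $a>0$, on a small enough neighbourhood of $\theta_0$ the required derivatives are bounded by $Ce^{a|x|^2}f(x|\theta_0)$. The same bound holds for nearby complex parameters, so $\chi^2$ is analytic. Its zero at $\theta_0$ is isolated because normal mixtures are identifiable (Yakowitz and Spragins 1968). An analytic function with an isolated zero dominates a power of the distance to that zero (Łojasiewicz 1959), which supplies $N$.

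These models also satisfy (C1) for every prior that charges all neighbourhoods of $\Theta_0$. Such a prior charges all Kullback–Leibler neighbourhoods of $F_{\theta_0}$, so the posterior concentrates in its weak neighbourhoods (Schwartz 1965). If $F_{\theta_l}\to F_{\theta_0}$ weakly, the components are tight. Their subsequential limits are normal and dominated by $KF_{\theta_0}$, hence nondegenerate. Identifiability then forces $\theta_l$ to approach $\Theta_0$.

In the examples, $K=J=2$, and (C1) and (C2) hold with $N=1$. We specify $\nu$ and $w_2$ in the coordinates $\psi$; any such pair arises from a prior, up to normalization. The probability of the wrong labelling is $p_{n2}$. Let $\mathbf e$ be a unit vector and $\zeta$ a standard normal vector.

For $\ell=1+|z|$, the *$\delta$-cell* about $(z,\tau)$ is the set

$$\{(z',\tau'):\ |z'-z|\le\delta/\ell,\ |\tau'-\tau|\le\delta/\ell^2\}.$$

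For $\delta\le1\le\tau$, its $\lambda$-measure is at least $a_\delta\,\ell^{-m}\phi(z)$, where $a_\delta>0$. Under (P2), $u$ varies by $O(\delta)$ over a cell (Lemma 2 of the Appendix).

*Example 1: the threshold for almost sure convergence.* Let $\nu$ be uniform on $U$ and $w_2=1_E$, where

$$E=\bigcup_{k\ge k_0}B(2^{-k}\mathbf e,\ \delta_k2^{-k}),\qquad \delta_k\to0,\qquad \delta_k^2\log k\to b\in[0,\infty].$$

Both labellings are Lebesgue points of the prior density. We show that $p_{n2}\to0$ in probability, while its almost sure limit set is

$$\big[\,0,\ P(|\zeta|^2\le2b)\,\big].$$

Thus almost sure convergence holds exactly when $b=0$.

Uniformly for $|z|\le e^{\tau/4}$, we have $u_2(z,\tau)=P(z+\zeta\in e^{\tau/2}E)+o(1)$. The volume of $e^{\tau/2}E$ within any fixed bounded set tends to zero, so Lemma 1 gives convergence in probability.

Fix $a\in(0,1)$ and $R>0$. The region $\{\tau>2,\ |z|^2>(2+a)\log\tau\}$ has finite $\lambda$-measure, so consider points outside it with $\tau$ large. If $|z|\le10R$, then $u_2=o(1)$. Otherwise $B(z,R)$ meets at most one ball of $e^{\tau/2}E$. That ball has index $k\sim\tau/\log4$ and squared radius at most $(2+a)b+o(1)$. A ball of given radius has greatest normal probability when centred, so

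$$u_2\le P(|\zeta|^2\le(2+a)b)+P(|\zeta|>R)+o(1).$$

Result 2(b) now gives the upper bound on the limit set.

For the lower bound, choose $\tau_k$ with $e^{\tau_k}4^{-k}=(2-a)\log k$, and put $z_k=e^{\tau_k/2}2^{-k}\mathbf e$. Then $u_2(z_k,\tau_k)\ge P(|\zeta|^2\le(2-a)b)-o(1)$. Small cells about these points are disjoint. Their measures are at least a constant times $k^{-1+a/2}(\log k)^{-q/2}$, which is not summable. Hence the upper bound is attained. The limit set contains $0$, and it is an interval because $u(Z_\tau,\tau)$ is continuous in $\tau$.

*Example 2: the prior of Cooley and MacEachern.* In their counterexample, $\nu$ has atoms of mass proportional to $2^{-l}$ at points $2^{-l}\psi^*$, for a fixed $\psi^*\neq0$, and the labels alternate. Condition (P2) holds. Fix $y>0$, choose $\tau_l$ with $e^{\tau_l/2}2^{-l}|\psi^*|=y$, and put $z=y\psi^*/|\psi^*|$. In $u(z,\tau_l)$, the total weight of the other atoms relative to atom $l$ is at most

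$$\sum_{i\ne0}2^i\exp\{-y^2(2^i-1)^2/2\},$$

which tends to zero as $y\to\infty$. Small cells about the points $(z,\tau_l)$ are disjoint and have equal measure. By Result 2(b), both $0$ and $1$ are limit points of $p_{n2}$. Its almost sure limit set is therefore all of $[0,1]$.

*Example 3: the integral test fails without doubling.* Put atoms of mass $m_i$ at $x_i\mathbf e$, where $x_i=2^{-i}$ and $i$ runs upward from a large even integer. Give the wrong label to the odd atoms. For odd $j$, let $t_j=j^44^j$ and set

$$\log(m_i/m_{i+1})=t_j(x_i^2-x_{i+1}^2)/2,\qquad i\in\{j-1,j\}.$$

Then $-\log m_i=O(i^5)$, so (P1) holds. With $t=e^\tau$ and $y=z^{\mathsf T}\mathbf e$, the weights $\omega_i$ of the atoms in $u(z,\tau)$ satisfy

$$\log(\omega_i/\omega_{i+1})=\tfrac12x_i\big\{\sqrt t\,y-\tfrac34(t-t_j)x_i\big\},\qquad i\in\{j-1,j\}.\tag{4}$$

If $u_2>\epsilon$, some odd $j$ has $\omega_j\ge\frac\epsilon2(\omega_{j-1}+\omega_{j+1})$. With $s=t/t_j$, (4) gives

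$$|s-1|\le C(j^{-4}+\sqrt s\,|y|j^{-2}).$$

For large $j$, the term $Cj^{-4}$ can be absorbed on the left when $s\le\frac12$. For the finitely many other $j$, we have $s\ge1/t_j$. In all cases,

$$|\tau-\log t_j|\le|s-1|/\sqrt s\le C(1+|y|)j^{-2}.$$

Summing over $j$ shows that (3) holds with $c=(1,0)$.

Now take $t=t_j(1+j^{-2})$ and $1\le y\le\frac54$. For large odd $j$, (4) shows that each step away from atom $j$ divides the weight by at least $e^{j^2/8}$. Hence $u_2\to1$ uniformly at these points. By Lemma 1, $p_{n2}$ does not tend to zero, even in probability.

## 4. CONCLUSION

Cooley and MacEachern recommend priors whose labelling odds are locally stable. The results above say how much stability is required. To guarantee convergence in all continuous models, in the setting of Result 1(b), a prior without an atom at the truth must have essentially continuous labelling probabilities there. In smooth models only certain local averages matter, and Results 2 and 3 give the exact requirement. Example 1 shows that convergence in probability can coexist with infinitely many sample sizes at which the posterior is nearly certain of the wrong labelling.

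Results 2 and 3 assume more smoothness than Cooley and MacEachern do. For models outside (C2), or priors outside (P1), we have only Result 1.

## APPENDIX

The positive constants $a$ and $C$ may change from line to line.

*Proof of Result 1(a).* The statement about essential limits follows from (2) and (C1).

For the other statement, let $\Gamma=\{\theta\in U:F_\theta=F_{\theta_0}\}$. By the Glivenko–Cantelli theorem, the measure $\int_{U\setminus\Gamma}F_\theta^\infty\,\nu(d\theta)$ is singular with respect to $F_{\theta_0}^\infty$. Its likelihood ratios $\int_{U\setminus\Gamma}L_n\,d\nu$ therefore tend to zero a.s. Almost surely, $L_n=1$ holds $\nu$-almost everywhere on $\Gamma$. Thus, even without (C1),

$$\nu(\Gamma)>0\quad\Longrightarrow\quad \frac{L_n\,\nu}{\int L_n\,d\nu}\to\nu(\cdot|\Gamma)\ \text{ in total variation, a.s.}\tag{5}$$

Under (C1) this limit must be the point mass at $\theta_0$. □

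*Proof of Result 1(b).* The essential ranges of $w$ on shrinking balls about $\theta_0$ have two distinct common points. Let $v_l$ alternate between them. Choose a sequence $b_l$, dense in $C(\Theta)$, of functions that are constant near each $\eta_{0i}$.

Let $H(r)$ be the union of the closed balls of radius $r$ about the $\eta_{0i}$. We choose radii $r_1>r_2>\cdots$ so that $b_l$ is constant on each ball of $H(r_l)$. Take $r_1$ so small that these balls are disjoint, their product lies in $U$, and the $i$th coordinate of a point of $U$ can lie only in the $i$th ball.

Suppose $r_l$ has been chosen. Partition $U\setminus\{\theta_0\}$ according to the nonempty set $T=\{i:\eta_i\ne\eta_{0i}\}$. Some piece gives positive $\nu$-measure to $\{|\theta-\theta_0|<r_l,\ |w-v_l|<1/l\}$. Apply the Lebesgue–Besicovitch differentiation theorem, with closed cubes, to $\nu$ restricted to that piece. This produces a box $Q_l=\prod_iC_{li}$ with

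$$\nu(Q_l)>0,\qquad|\bar w(Q_l)-v_l|<1/l .$$

For $i\notin T$ we have $C_{li}=\{\eta_{0i}\}$. For $i\in T$, $C_{li}$ is a compact subset of the punctured $r_l$-ball about $\eta_{0i}$.

Choose $r_{l+1}$ so small that $H(r_{l+1})$ misses $C_{li}$ for $i\in T$, and the set

$$E_l=\{\theta\in U:\ 0<|\eta_i-\eta_{0i}|\le r_{l+1}\text{ for some }i\}$$

has $\nu(E_l)\le\nu(Q_l)/l$. For $i\in T$, let $h_{li}$ be continuous, equal to 1 on $C_{li}$, and equal to 0 on $H(r_{l+1})$ and on the other $C_{li'}$. *Block* $l$ consists of the following functions: $b_l$; the distance to $H(r_{l+1})\cup\bigcup_iC_{li}$; and the differences $h_{li}-h_{li'}$ for $i,i'\in T$.

List the functions of the successive blocks as $h_1,h_2,\dots$, and put

$$g(x|\eta)=1+\sum_s\alpha_sh_s(\eta)\cos(\pi sx),\qquad\alpha_s>0,\quad\sum_s\alpha_s\|h_s\|_\infty\le\tfrac12 .$$

Truncate this series after block $l$, and let $\Gamma_l$ be the set $\Gamma$ for the truncated model. It consists of the $\theta\in U$ with $\sum_ih(\eta_i)=\sum_ih(\eta_{0i})$ for all $h$ in the first $l$ blocks. These equations hold on $Q_l$. Conversely, if $\theta\in\Gamma_l\setminus E_l$, the distance function of block $l$ forces $\eta_i\in C_{li}\cup\{\eta_{0i}\}$ for all $i$. The differences then force $\theta\in Q_l\cup\{\theta_0\}$. Hence $|\bar w(\Gamma_l)-v_l|\le3/l$.

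Choose the $\alpha_s$ one block at a time. By (5), there is $n_l\ge l$ at which the ratio in (2) for the truncated model is within $4/l$ of $v_l$ with probability at least $1-1/l$. The same holds, with $5/l$ and $1-2/l$, for all families uniformly close to the truncated one. Take all later coefficients small enough to preserve this.

The final family is identifiable up to permutation because the $b_l$ are dense. It satisfies (C1) by the uniform strong law on the compact set $\Theta^K$. By (2), $p_{n_l}-v_l\to0$ in probability, so $p_n$ does not converge. □

*Proof of Lemma 1.* Take $\theta_0=0$ and $2<\gamma\le3$. Put $R_\theta=\Delta_\theta-\psi^{\mathsf T}S$. By (C2) and differentiation under the integral, $\Delta_\theta$, $S$ and $R_\theta$ have mean zero, and $|S|\le CM$. Taylor's theorem gives

$$|R_\theta|\le CM|\theta|^{N+1},\qquad|\nabla R_\theta|\le CM|\theta|^N.$$

Thus $|\psi|/\chi\to1$ at $0$, and on a small $U$,

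$$a|\theta|^N\le|\psi|\le C|\theta|,\qquad|\Delta_\theta|\le CM|\psi|,\qquad|R_\theta|\le CM|\psi|^{1+1/N}.\tag{6}$$

All sums below are over $X_1,\dots,X_n$, and all estimates hold almost surely for large $n$.

By Einmahl (1987), independent, identically distributed centred vectors with identity covariance and a finite moment of order $\gamma\in(2,3]$ can be coupled with a Brownian motion so that $\sum S-W(n)=o(n^{1/\gamma})$. The oscillation of $W$ on $[n,n+1]$ is $O(\sqrt{\log n})$. The moment condition gives $\max_{i\le n}M(X_i)=o(n^{1/\gamma})$, and the Marcinkiewicz–Zygmund law gives $\sum SS^{\mathsf T}-nI=o(n^{2/\gamma})$.

We claim that, uniformly on $U$,

$$\Big|\sum R_\theta\Big|\le C|\psi|^{1+1/N}\sqrt n\log n+o(1).\tag{7}$$

For $|\theta|\le1/n$ the sum is $O(1/n)$. For $|\theta|>1/n$, consider $R_\theta/|\theta|^{N+1}$. It is bounded by $CM$, and its gradient is bounded by $CnM$. Truncation to $\{M\le\sqrt n\}$ eventually leaves its sum unchanged, and changes the expected sum by $O(\sqrt n)$. By Bernstein's inequality, the truncated sum deviates from its mean by more than $A\sqrt n\log n$ with probability at most $2n^{-aA}$, for $A\ge1$. Take a net of mesh $n^{-2}$, which has polynomial size, and take $A$ large. The Borel–Cantelli lemma gives the bound on the net, and interpolation costs $O(1)$. With (6), this proves (7).

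For $n\le t<n+1$, put $G_t=\exp\{\psi^{\mathsf T}W(t)-t|\psi|^2/2\}$. With $t=e^\tau$, we have $u(Z_\tau,\tau)=\int wG_t\,d\nu/\int G_t\,d\nu$. Let $r_n=n^{-1/2+\delta}$, where $\delta>0$ is small.

On $\{|\psi|\le r_n\}$, expand $\log(1+\Delta_\theta)$ to second order. The preceding estimates give

$$|\log L_n-\log G_t|=O\big(r_nn^{1/\gamma}+r_n^{1+1/N}\sqrt n\log n+r_n^2n^{2/\gamma}+nr_n^{2+1/N}+n^{1+1/\gamma}r_n^3\big)+o(1).$$

The first two terms come from $\sum\Delta_\theta$, the next two from $\sum\Delta_\theta^2$, and the last from the cubic remainder. All tend to zero when $\delta$ is small.

On $\{|\psi|>r_n\}$, use $\log(1+x)\le x-\frac14\min(x^2,1)$. By (7), $\sum\Delta_\theta=o(n|\psi|^2)$. Choose $M_0$ with $\mathcal E[SS^{\mathsf T}1\{M\le M_0\}]\ge\frac34I$. For small $U$, we have $|\Delta_\theta|\le1$ and $|R_\theta|\le|\psi|/4$ on $\{M\le M_0\}$. There $\Delta_\theta^2\ge\frac12(\psi^{\mathsf T}S)^2-\frac1{16}|\psi|^2$, so

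$$\sum\min(\Delta_\theta^2,1)\ge n|\psi|^2/4 .$$

Consequently $L_n\le\exp(-an^{2\delta})$ on $\{|\psi|>r_n\}$. The same bound holds for $G_t$.

Both $\int L_n\,d\nu$ and $\int G_t\,d\nu$ are eventually at least $\frac12V(1/n)$, which exceeds $\exp(-n^\delta)$ by (P1) and (6). The region $\{|\psi|>r_n\}$ is therefore negligible in both ratios, and (2) completes the proof. □

LEMMA 2. *Under* (P2), *there are $\delta_0$ and $C$ such that, for $\delta\le\delta_0$ and every $(z,\tau)$, the function $u$ differs from $u(z,\tau)$ by at most $C\delta$ on the $\delta$-cell about $(z,\tau)$.*

*Proof.* Put $h=e^{\tau/2}\psi$, $\ell=1+|z|$ and $V_0=V(e^{-\tau/2})$. Let $Q$ be the probability measure proportional to $\exp(h^{\mathsf T}z-|h|^2/2)\,\nu$, so that $u(z,\tau)=\int w\,dQ$. Its normalizing constant is at least $e^{-\ell}V_0$.

Summing over dyadic shells and using (P2) gives $\int e^{-|h|^2/16}d\nu\le CV_0$. When $|h|\ge4\ell$,

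$$h^{\mathsf T}z-\tfrac12|h|^2+\tfrac18|h|^2\le-\ell^2-\tfrac1{16}|h|^2 .$$

It follows that

$$\int\exp\{|h|^2/(8\ell^2)\}\,dQ\le e^2+Ce^{\ell-\ell^2}\le C.\tag{8}$$

Moving to $(z',\tau')$ in the cell multiplies the unnormalized density by $e^H$, where, with $s=e^{\tau'-\tau}$,

$$H=h^{\mathsf T}(\sqrt s\,z'-z)-\tfrac12(s-1)|h|^2,\qquad|H|\le C\delta(1+|h|^2/\ell^2).$$

By (8), $\int|e^H-1|\,dQ\le C\delta$ for small $\delta$. This proves the lemma. □

Call an open set $A$ *recurrent* if $(Z_\tau,\tau)$ almost surely visits it at arbitrarily late times. Call it *transient* if this has probability zero.

LEMMA 3. *(a) An open set $A$ is recurrent if $\mathcal W(A)=\infty$, and transient otherwise. (b) If $\lambda(A)=\infty$, then $A$ is recurrent.*

*Proof.* Suppose that $Y_k\ge0$ is determined by $Z$ on $[k,k+1]$ and that $\mathcal EY_k^2\le C\mathcal EY_k<\infty$. Functions of two standard normal vectors with cross-covariance $\rho I$ have correlation at most $|\rho|$, as their Hermite expansions show. With the Markov property, this bounds the correlation of $Y_k$ and $Y_l$ by $e^{-(|k-l|-1)/2}$ for $k\ne l$. Hence $\operatorname{Var}\sum_{k\le n}Y_k\le C\sum_{k\le n}\mathcal EY_k$. Chebyshev's inequality gives

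$$\sum\mathcal EY_k=\infty\quad\Longrightarrow\quad\sum Y_k=\infty\ \text{ a.s.}\tag{9}$$

(a) Let $A_k=A\cap\{k<\tau<k+1\}$. By the Borel–Cantelli lemma and (9), applied to indicators, it suffices to prove the classical identity $\operatorname{cap}(A_k)=P(\text{hit }A_k)$.

For compact $Q\subset A_k$, let $\sigma$ and $\hat\sigma$ be the defective laws of the first and last points of the path in $Q$. Both have mass $P(\text{hit }Q)$. The strong Markov property gives $\int\kappa(\xi,\xi')\sigma(d\xi)\le1$ for each $\tau'$ and almost every $z'$. Fatou's lemma extends this to all $z'$. Exhausting $A_k$ by compact sets gives $P(\text{hit }A_k)\le\operatorname{cap}(A_k)$.

Conversely, put $h(\xi)=\int\kappa(\xi,\xi')\hat\sigma(d\xi')$. By time reversal, $h(\cdot,\tau)$ is a version of the conditional probability of visiting $Q$ after time $\tau$, given $Z_\tau$. It thus equals 1 almost everywhere on each time slice of the interior of $Q$. The Chapman–Kolmogorov equation gives

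$$h(z,\tau)\ge\mathcal E[h(Z_{\tau+s},\tau+s)\mid Z_\tau=z].$$

Letting $s\to0$ shows that $h\ge1$ throughout the interior. Given a measure $\sigma_0$ admissible for $\operatorname{cap}(A_k)$, choose $Q$ with the support of $\sigma_0$ in its interior. Then

$$\sigma_0(A_k)\le\iint\kappa\,d\sigma_0\,d\hat\sigma\le P(\text{hit }Q)\le P(\text{hit }A_k).$$

(b) Write $\ell(z)=1+|z|$ and $Y_k=\int_k^{k+1}\ell(Z_\tau)^21_A(Z_\tau,\tau)\,d\tau$, so that $\sum\mathcal EY_k=\lambda(A)$. Ordering each pair of times by the size of $|Z|$ gives

$$Y_k^2\le2\int_k^{k+1}\ell(Z_\tau)^21_A(Z_\tau,\tau)\int_k^{k+1}\ell(Z_{\tau'})^2\,1\{|Z_{\tau'}|\ge|Z_\tau|\}\,d\tau'\,d\tau .$$

Let $s=|\tau'-\tau|\le1$ and $\rho=e^{-s/2}$. By reversibility, given $Z_\tau=z$, the variable $Z_{\tau'}$ is distributed as $\rho z+\sqrt{1-\rho^2}\,\zeta$. The event $|Z_{\tau'}|\ge|z|$ forces

$$|\zeta|^2\ge|z|^2\,\frac{1-\rho}{1+\rho}\ge\frac{|z|^2s}5 .$$

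Also $\ell(Z_{\tau'})\le\ell(z)\ell(\zeta)$. The conditional expectation of the inner integral is therefore at most

$$C\ell(z)^2\int_0^1e^{-|z|^2s/20}\,ds\le C .$$

Thus $\mathcal EY_k^2\le C\mathcal EY_k$, and (9) applies. □

*Proof of Result 2.* (a) By Lemma 1, $p_n$ and $u(Z_\tau,\tau)$ have the same limit points. Apply Lemma 3(a) to the sets $\{u\in O\}$, where $O$ runs through the countably many balls with rational centre and radius. Almost surely, $v$ is a limit point exactly when $\mathcal W\{u\in O\}=\infty$ for every such $O$ containing $v$. This says that $v\in\mathcal C$.

As a sum of hitting probabilities, $\mathcal W$ is monotone and subadditive. Since the simplex is compact and $\mathcal C$ is nonempty, $\mathcal C=\{c\}$ if and only if $\mathcal W\{|u-c|>\epsilon\}<\infty$ for all $\epsilon$.

(b) If $\lambda\{|u-v|<\epsilon\}=\infty$, this set is recurrent by Lemma 3(b). We show that if $A=\{|u-v|<2\epsilon\}$ has $\lambda(A)<\infty$, then $\{|u-v|<\epsilon\}$ is transient.

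Let $T_k$ be the first time $\tau\ge k$ at which $|u(Z_\tau,\tau)-v|\le\epsilon$. Choose $\delta\le\min(\delta_0,\frac12)$ with $C\delta<\epsilon$ in Lemma 2. On $\{T_k<\infty\}$, write $\ell=1+|Z_{T_k}|$ and

$$Z_{T_k+s}=e^{-s/2}\{Z_{T_k}+\tilde W(e^s-1)\},$$

where $\tilde W$ is a Brownian motion independent of the past. Choose $\delta'\le\delta$ with $P(\sup_{r\le2\delta'}|\tilde W(r)|\le\delta/2)\ge\frac12$.

By Brownian scaling, with conditional probability at least $\frac12$ the path stays in the $\delta$-cell about $(Z_{T_k},T_k)$ for a time $\delta'/\ell^2$. During this time it lies in $A$, and $1+|Z|\ge\ell/2$. Taking the expectation of its weighted occupation time gives

$$\tfrac18\delta'\,P(T_k<\infty)\le\lambda(A\cap\{\tau\ge k\})\to0 .$$

This proves transience. Thus $\lambda$ and $\mathcal W$ define the same set $\mathcal C$. The compactness argument of (a) then yields (3). □

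For the remaining proofs, take $\theta_0=0$ and put $\tilde u(y,s)=u(\mathcal I^{1/2}y/s,-2\log s)$. This is the average of $w$ under the measure $\phi(\mathcal I^{1/2}(\theta-y)/s)\,\nu(d\theta)$.

LEMMA 4. *Assume $N=1$ and* (P3). *Given $\epsilon>0$ and $\Lambda\ge1$, there is $R$ such that the following hold whenever $|y|,s\le R^{-2}$.*

*(i) If $|\tilde u(y,s)-c|>\epsilon$, then $|\bar w(B(y',s'))-c|>1/R$ for some ball $B(y',s')\subset U$ with $|y'-y|\le Rs$ and $s/R\le s'\le Rs$.*

*(ii) If $|\bar w(B(y,s))-c|>\epsilon$, then $|\tilde u(y',\Lambda s)-c|>1/R$ for some $y'$ with $|y'-y|\le Rs$.*

*Proof.* Otherwise one assertion fails along a sequence $R_i\to\infty$, at points $(y_i,s_i)\to(0,0)$. Put $\nu_i(E)=\nu(y_i+s_iE)/\nu(B(y_i,s_i))$. Let $\sigma_i$ be the same rescaling of the vector measure $(w-c)\nu$.

By (P3) and the finiteness of $\nu$, we have $\nu_i(B(0,r))\le Cr^C$ for all $r\ge1$. Along a subsequence, $\nu_i$ and $\sigma_i$ converge vaguely to limits $\nu_\infty$ and $\sigma_\infty$, with $|\sigma_\infty|\le2\nu_\infty$. The measure $\nu_\infty$ is nonzero and doubling on $\mathbb R^q$.

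Spheres are $\nu_\infty$-null. Indeed, every ball centred on a sphere contains a ball of comparable radius that misses the sphere, so the sphere has no density points. Hence the masses of balls converge. Integrals of Gaussian kernels also converge, by the growth bound.

If (i) fails, $\sigma_\infty$ vanishes on every ball, and so $\sigma_\infty=0$ by the differentiation theorem. Then $\tilde u(y_i,s_i)\to c$, a contradiction.

If (ii) fails, the convolution of $\sigma_\infty$ with a fixed Gaussian kernel vanishes everywhere. Uniqueness of Laplace transforms gives $\sigma_\infty=0$. Then $\bar w(B(y_i,s_i))\to c$, again a contradiction. □

*Proof of Result 3.* Lemma 4 has two consequences for large $k$.

First, suppose that $|u(z,\tau)-c|>\epsilon$ and $s=e^{-\tau/2}\in(2^{-k-1},2^{-k}]$. Put $y=s\mathcal I^{-1/2}z$. Either $|y|>R^{-2}$ or assertion (i) applies. In both cases,

$$|z|\ge a\min\Big\{2^k,\ \min_{|l-k|\le C}d_l(1/R)\Big\}-C,\tag{10}$$

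with constants independent of $k$.

Second, suppose that $d_k(\epsilon)<2^{k/2}$. Apply (ii) to a ball within 1 of the infimum defining $d_k(\epsilon)$. This gives a point $(z_k,\tau_k)$ with $\tau_k=k\log4+O(1)$ and

$$|u(z_k,\tau_k)-c|>1/R,\qquad|z_k|\le\|\mathcal I\|^{1/2}\,\frac{d_k(\epsilon)+1+R}{\Lambda}.\tag{11}$$

(a) By Lemma 1, $p_n\to c$ in probability if and only if $\int|u(z,\tau)-c|\phi(z)\,dz\to0$. By Lemma 2, this is equivalent to $u(\cdot,\tau)\to c$ uniformly on bounded sets. By (10) and (11), that is equivalent to $d_k(\epsilon)\to\infty$ for every $\epsilon$.

(b) Suppose that the series converges for every $\epsilon$. Since $d_k$ is nondecreasing in its argument, $\sum_k\exp\{-a\,d_k(\epsilon')^2\}<\infty$ for all $a,\epsilon'>0$. By (10), the part of $\{|u-c|>\epsilon\}$ with $e^{-\tau/2}\in(2^{-k-1},2^{-k}]$ has $\lambda$-measure at most

$$C\exp(-a4^k)+C\sum_{|l-k|\le C}\exp\{-a\,d_l(1/R)^2\}.$$

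This is summable, so (3) holds and $p_n\to c$ a.s.

Conversely, suppose that (3) holds. Given $\epsilon$, choose $\Lambda\ge1$ with $2\|\mathcal I\|/\Lambda^2\le\epsilon$. By Lemma 2, for a fixed small $\delta$, the $\delta$-cells about the points in (11) lie in $\{|u-c|>1/(2R)\}$. They have bounded overlap, and the $k$th has measure at least

$$ae^{-|z_k|^2}\ge a'\exp\{-\epsilon\,d_k(\epsilon)^2\},$$

where $a'>0$ does not depend on $k$. Hence the terms of the series with $d_k(\epsilon)<2^{k/2}$ are summable. The remaining terms are at most $\exp(-\epsilon2^k)$. □
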